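# Spurious minima and slow gradient flow in the variational Cholesky problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cholesky factor of a positive definite matrix $A$ minimizes $\|A-LL^\top\|_F^2$ over all real lower triangular $L$. Finite-time Cholesky factorization treats this problem one column at a time. We ask whether local descent can treat all columns at once, and we determine exactly which positive definite matrices give the problem a non-global local minimum. The test is to run the canonical Cholesky algorithm on $A^2-\lambda A$ for each eigenvalue $\lambda$. Every positive definite matrix has an ordering without such minima, but complete pivoting need not find one. The absence of such minima does not make the gradient flow fast. For the identity matrix of order $n\ge144$, the flow needs time at least $(n/60)^n$ to reduce the loss to $1/2$ from every point within Frobenius distance $1/10$ of the shift matrix. If $A$ and the starting point are random with a continuous positive joint density and $n\ge2$, the corresponding time has infinite mean.

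## 1. Introduction

Every symmetric positive semi-definite matrix $A\in\mathbb R^{n\times n}$ can be written as $LL^\top$ with $L$ in the space $\mathcal L_n$ of real lower triangular matrices. These factors are the global minimizers of

$$f_A(L):=\|A-LL^\top\|_F^2,\qquad L\in\mathcal L_n. \tag{1.1}$$

Manavalan and Schönlieb [1] take (1.1) as the starting point for a Cholesky method without pivoting. They split it into one problem per column and evolve a surrogate gradient flow for each column up to a finite time $T$. For positive definite $A$, the error decays exponentially in $T$.

Is the splitting needed? One could instead follow the gradient of (1.1) in all entries simultaneously. With $\operatorname{tril}$ denoting the lower triangular part, this gives

$$\frac{d}{dt}L=\operatorname{tril}\big((A-LL^\top)L\big),\qquad L(0)=L_0. \tag{1.2}$$

A small example shows that something can go wrong. For $A=\operatorname{diag}(1,2)$,

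$$L=\begin{bmatrix}l&0\\u&c\end{bmatrix},\qquad f_A(L)=1+l^4+2l^2(u^2-1)+(u^2+c^2-2)^2 .$$

Every point with $l=0$, $u^2+c^2=2$ and $|u|>1$ is a local minimum with $f_A=1$. We call a local minimum *spurious* if it is not global. The matrix $\operatorname{diag}(2,1)$ turns out to have no spurious minimum, so the ordering of the variables matters even though no division takes place. We ask which matrices have spurious minima, and whether (1.2) is fast for those that do not.

### 1.1. Previous work

Without the triangular constraint, the landscape is well understood. The critical points of $\|A-FF^\top\|_F^2$ over square $F$ are factors of spectral truncations of $A$, in line with the analysis of Baldi and Hornik [2], and all its local minima are global. Results for general costs are due to Burer and Monteiro [3], Levin, Kileel and Boumal [4], and Ding and Wright [5]. These arguments use perturbations of $F$ that need not be triangular.

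For triangular factors, Gonçalves et al. [6] showed that a local minimizer of a convex function of the (trace-normalized) matrix $LL^\top$ is global when its diagonal has no zero entry. This leaves out singular factors, which is where spurious minima occur. By [4, Theorem 2.3], a parametrization preserves local minima for all continuous costs exactly when it is open. That theorem does not identify the bad data for a given cost such as (1.1).

Several flows for matrix factorizations converge globally. Jain et al. [7] prove this for gradient descent on the symmetric square root from a positive definite start. Modin [8] proves it for an entropy gradient flow on triangular matrices with positive diagonal, in the Fisher–Rao geometry. In the other direction, Du et al. [9] construct a function on which gradient descent takes exponential time to pass a chain of saddle points.

Lastly, our bounds on the convergence time use three known ideas. The first is the exponential ill-conditioning of triangular matrices, familiar from the Toeplitz [10] and random [11] cases. The second is Łojasiewicz's bound on the length of a gradient trajectory [12]. The third is the passage from quadratic growth to a gradient inequality [13]. We prove the versions that we need.

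### 1.2. Contributions

1. We give a necessary and sufficient condition for a positive definite $A$ to have a spurious minimum (Theorem 2.3). It also holds for singular matrices whose positive eigenvalues are simple and whose leading block of order $\operatorname{rank}A$ is nonsingular (Remark 2.4).
2. For $A=I$, which has no spurious minimum, we show that (1.2) is exponentially slow in $n$ from every start with $f_I(L_0)\le3/2$ whose diagonal has root mean square at most a fixed $a<1$. The exponential rate is sharp. On a ball of radius $1/10$, the time is superexponential (Theorem 2.6 and Corollary 2.7).
3. For $n\ge2$ and random $(A,L_0)$ with a continuous positive density, we show that the loss still exceeds $1/2$ at time $T\ge1$ with probability at least $cT^{-1/2}$ (Theorem 2.8).
4. We show that every positive definite matrix can be reordered to remove all spurious minima, and that standard orderings can fail to do so. The five-point Laplacian on an odd square grid has none in the natural ordering, but has them when the middle grid line is ordered last.

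Local minima are described in Section 2.1, and the criterion is proved in Section 2.2. Section 2.3 treats the evolution time. Orderings and practical matrices are considered in Section 3.

## 2. The variational Cholesky problem

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $|\cdot|$ for the Euclidean norm. The orthogonal projector onto a subspace $V$ is $P_V$. No sign is imposed on the diagonal of $L\in\mathcal L_n$. Let

$$E_k:=\operatorname{span}(e_1,\dots,e_k),\qquad X:=LL^\top,\qquad R:=X-A,\qquad G_A(L):=\operatorname{tril}(RL).$$

Note that $L^\top E_k\subseteq E_k$. For $Z\in\mathcal L_n$,

$$f_A(L+tZ)=f_A(L)+4t\langle G_A(L),Z\rangle+t^2\big(\|LZ^\top+ZL^\top\|^2+2\langle R,ZZ^\top\rangle\big)+O(t^3). \tag{2.1}$$

### 2.1. Local minima

A singular $X$ may have a continuum of triangular factors. We denote the set of all of them by $\mathcal F(X):=\{K\in\mathcal L_n:KK^\top=X\}$. If $L$ is a local minimum, then so is every nearby $K\in\mathcal F(X)$. Our arguments use the optimality conditions at all of these points together.

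Let $i_1<\dots<i_r$ index the rows of $L$ that are not combinations of earlier rows. Gram–Schmidt applied to these rows gives

$$L=CQ^\top,\qquad Q=[q_1,\dots,q_r],\qquad Q^\top Q=I,\qquad q_\alpha\in E_{i_\alpha}. \tag{2.2}$$

Here $C\in\mathbb R^{n\times r}$ satisfies $C_{i\alpha}=0$ for $i<i_\alpha$ and $C_{i_\alpha\alpha}\neq0$.

**Lemma 2.1 (Nearby factors).** *Let $L\in\mathcal L_n$ be singular, let $p$ be the first index with $L_{pp}=0$, and let $\mathcal U$ be a neighborhood of $L$ in $\mathcal F(LL^\top)$.*

*(a) If $s\in\mathbb R^n$ satisfies $K^\top s\perp E_p$ for all $K\in\mathcal U$, then $L^\top s=0$.*

*(b) If $\ker L^\top\subseteq E_k$, then some $K\in\mathcal U$ has $K_{ii}\ne0$ for all $i>k$.*

*Proof.* We parametrize a connected family of factors and evaluate at convenient members of it.

*Step 1: Analytic continuation.* For $\alpha<p$ we have $i_\alpha=\alpha$ and $q_\alpha=\pm e_\alpha$. For $\alpha\ge p$ we have $i_\alpha>\alpha$. Call $\tilde Q$ admissible if its columns $\tilde q_\alpha\in E_{i_\alpha}$ are orthonormal and $\tilde q_\alpha=q_\alpha$ for $\alpha<p$. Then $C\tilde Q^\top\in\mathcal F(LL^\top)$.

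For $\alpha\ge p$, the space $U_\alpha:=E_{i_\alpha}\cap\{q_1,\dots,q_{\alpha-1}\}^\perp$ has dimension at least two. Let $\Theta_\alpha\in SO(U_\alpha)$ act as the identity on $U_\alpha^\perp$. It fixes $q_1,\dots,q_{\alpha-1}$ and preserves $E_i$ for $i\ge i_\alpha$. Hence $\Theta_p\cdots\Theta_rQ$ is admissible. Every admissible $\tilde Q$ arises in this way, since one can choose the rotations successively so that $\Theta_\alpha q_\alpha=(\Theta_p\cdots\Theta_{\alpha-1})^{-1}\tilde q_\alpha$.

The product of the groups $SO(U_\alpha)$ is a connected analytic manifold. Therefore a polynomial that vanishes on $\mathcal U$ vanishes at $C\tilde Q^\top$ for every admissible $\tilde Q$.

*Step 2: Evaluation.* For (a), put $\sigma=C^\top s$. By Step 1, $\tilde Q\sigma\perp E_p$ for every admissible $\tilde Q$. This gives $\sigma_\alpha=0$ for $\alpha<p$. For $\alpha\ge p$, take $\tilde q_\alpha=e_p$, with $\tilde q_\beta=e_{\beta+1}$ for $p\le\beta<\alpha$ and $\tilde q_\beta=e_\beta$ for $\beta>\alpha$. Then $0=e_p^\top\tilde Q\sigma=\sigma_\alpha$. Hence $L^\top s=Q\sigma=0$.

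For (b), every $i>k$ is one of the $i_\alpha$. The choice $\tilde q_\alpha=e_{i_\alpha}$ for $\alpha\ge p$ gives a factor $K$ with $\prod_{i>k}K_{ii}\ne0$. This polynomial therefore cannot vanish on all of $\mathcal U$. ∎

**Theorem 2.2 (Structure of local minima).** *Let $A\succeq0$ and let $L$ be a local minimum of $f_A$. Put $V=\operatorname{range}L$ and $N=V^\perp$. Then $V$ is invariant under $A$, $LL^\top=AP_V$, and*

$$\|P_NZL^\top\|\ge\|A^{1/2}P_NZ\|\qquad\text{for all }Z\in\mathcal L_n. \tag{2.3}$$

*Moreover, $f_A(L)\le\frac12\|A\|^2$.*

*Proof.* We use the first and second order terms of (2.1) in turn.

*Step 1: First order conditions.* At a critical point $K$, the matrix $RK$ is strictly upper triangular. So $K^\top RK$ is both strictly upper triangular and symmetric, and it vanishes. If $L$ is invertible, then $R=0$ and we are done.

Otherwise, let $p$ be as in Lemma 2.1 and let $K\in\mathcal F(X)$ be near $L$. For $i\le p$, the vector $RKe_i$ lies in $E_{p-1}$ and in $\ker K^\top=\ker L^\top$. These spaces meet only in zero, because the first $p-1$ diagonal entries of $L$ are nonzero. Thus $RKe_i=0$ for $i\le p$. Lemma 2.1(a), applied to each row of $R$, gives $RL=0$. Hence $A=X$ on $V$, so that $X=AP_V$ and $R=-AP_N$.

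*Step 2: Second order conditions.* For $W\in\mathcal L_r$, the matrix $CWQ^\top$ is lower triangular. Adding it to $Z$ leaves $P_NZ$ unchanged and adds $C(W+W^\top)C^\top$ to $LZ^\top+ZL^\top$. We can therefore choose $W$ to cancel $P_V(LZ^\top+ZL^\top)P_V$. The coefficient of $t^2$ in (2.1) then equals $2\|P_NZL^\top\|^2-2\|A^{1/2}P_NZ\|^2$, which proves (2.3).

*Step 3: The residual.* Take $Z\in\mathcal L_n$ with $ZZ^\top=AP_N$. Then $P_NZ=Z$, and (2.3) gives

$$\|AP_N\|^2\le\langle Z^\top Z,L^\top L\rangle\le\|AP_N\|\,\|AP_V\|.$$

The claim follows from $f_A(L)=\|AP_N\|^2$ and $\|A\|^2=\|AP_N\|^2+\|AP_V\|^2$. ∎

The constant $\frac12$ is optimal, as the matrices $\operatorname{diag}(1,b)$ with $b\downarrow1$ show.

### 2.2. Dependence on $A$

A spurious minimum thus omits an invariant subspace of $A$. Although this subspace can have dimension greater than one, the existence of a spurious minimum is decided by a single eigenvector.

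**Theorem 2.3 (Positive definite matrices).** *Let $A\succ0$. Then $f_A$ has a spurious minimum if and only if there are an eigenvalue $\lambda$ of $A$ and an index $j\ge1$ such that:*

*(i) $E_j$ contains an eigenvector of $A$ for $\lambda$;*

*(ii) the leading principal block of order $j-1$ of $A^2-\lambda A$ is positive definite (no condition if $j=1$);*

*(iii) $A$ has at least $j$ eigenvalues greater than $\lambda$, counted with multiplicity.*

Equivalently, run the canonical Cholesky algorithm on $A^2-\lambda A$ until its first non-positive pivot. The conditions say that this pivot vanishes together with the column below it, while the remaining Schur complement has a positive eigenvalue.

*Proof.* Write $M:=A^2-\lambda A$. Steps 1 and 2 construct a spurious minimum from (i)–(iii). Steps 3 to 5 prove the converse.

*Step 1: A candidate.* Let $v\in E_j$ be a unit eigenvector for $\lambda$, and put $X_*:=A-\lambda vv^\top\succeq0$. Then $M=X_*^2-\lambda X_*$. Since $Mv=0$, condition (ii) forces $v_j\ne0$.

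By (ii), (iii) and Sylvester's law of inertia, $M$ is positive definite on some $j$-dimensional space $U\supset E_{j-1}$. In particular, $H:=X_*^{1/2}$ is injective on $U$. Also $He_j\in HE_{j-1}$, because $Hv=0$. We can thus choose an orthogonal matrix $O=[o_1,\dots,o_n]$ such that $\operatorname{span}(o_1,\dots,o_i)$ equals $HE_i$ for $i<j$, equals $HU$ for $i=j$, and contains $He_i$ for $i>j$.

Then $L_*:=HO$ is lower triangular and $L_*L_*^\top=X_*$. For nonzero $y\in E_j$ we have $Oy=Hu$ with $0\neq u\in U$, and so

$$|L_*y|^2-\lambda|y|^2=u^\top Mu>0 .$$

Consequently there is $\gamma>0$ such that every $L$ near $L_*$ satisfies

$$|Ly|^2\ge(\lambda+\gamma)|y|^2\ \text{ for all }y\in E_j,\qquad |L^\top v|^2\le\gamma. \tag{2.4}$$

*Step 2: Quadratic growth.* This step uses only (2.4) and the fact that $v\in E_j$ is a unit eigenvector for $\lambda$. Put $\Delta:=LL^\top-X_*$ and $y:=L^\top v\in E_j$. Then $\Delta v=Ly$ and $v^\top\Delta v=|y|^2$. Since $\Delta$ is symmetric,

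$$\|\Delta\|^2\ge2|\Delta v|^2-(v^\top\Delta v)^2\ge(2\lambda+\gamma)|y|^2 .$$

As $R=\Delta-\lambda vv^\top$, it follows that

$$f_A(L)-\lambda^2=\|\Delta\|^2-2\lambda|y|^2\ge\frac{\gamma}{2\lambda+\gamma}\|\Delta\|^2. \tag{2.5}$$

Hence $L_*$ is a local minimum with value $\lambda^2>0$.

*Step 3: Condition (i).* Conversely, let $L$ be a spurious minimum, with $V$ and $N\neq\{0\}$ as in Theorem 2.2. Let $\mathcal U$ be a neighborhood of $L$ in $\mathcal F(X)$ that consists of local minima. Let $k$ be the least index with $N\subseteq E_k$, and let $\lambda$ be the least eigenvalue of $A$ on $N$.

The vector $w:=P_Ne_k$ is nonzero. For $y\in E_k$, the matrix $Z=e_ky^\top$ is lower triangular, and (2.3) at $K\in\mathcal U$ gives $|w|^2|Ky|^2\ge(w^\top Aw)|y|^2$. Therefore

$$|Ky|^2\ge\lambda|y|^2\qquad\text{for all }y\in E_k,\ K\in\mathcal U. \tag{2.6}$$

Let $j\le k$ be the least index for which (i) holds with this $\lambda$.

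*Step 4: Condition (ii).* We have $M=(X^2-\lambda X)+MP_N$, with $MP_N\succeq0$. For $z\in E_{j-1}$, $K\in\mathcal U$ and $y=K^\top z\in E_k$,

$$z^\top Mz=\big(|Ky|^2-\lambda|y|^2\big)+z^\top MP_Nz ,$$

and both terms are non-negative. Suppose that $z^\top Mz=0$. Then $MP_Nz=0$. Moreover, $y$ is a null vector of the form $K^\top K-\lambda I$, which is semi-definite on $E_k$ by (2.6). Thus

$$K^\top(X-\lambda I)z=(K^\top K-\lambda I)y\perp E_k\qquad\text{for all }K\in\mathcal U .$$

The first $k$ rows of $L$ are dependent, so $p\le k$ in Lemma 2.1. Part (a) of that lemma gives $X(X-\lambda I)z=0$. Hence $Mz=0$, that is, $Az=\lambda z$. The minimality of $j$ gives $z=0$, which proves (ii).

*Step 5: Condition (iii).* Let $\nu$ be the number of eigenvalues of $A$ greater than $\lambda$. By Lemma 2.1(b), we can choose $K\in\mathcal U$ with $K_{ii}\ne0$ for $i>k$. The matrix $K^\top K$ has the spectrum of $X=AP_V$, so at most $\nu$ of its eigenvalues exceed $\lambda$. The vectors of $E_k$ orthogonal to the corresponding eigenvectors form a space $Y$ with $\dim Y\ge k-\nu$.

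For $y\in Y$ we have $|Ky|^2\le\lambda|y|^2$. By (2.6), equality holds, and so $K^\top Ky=\lambda y$. The vector $u=Ky\in V$ then satisfies $Au=Xu=\lambda u$ and $K^\top u\in E_k$. Since $K_{ii}\ne0$ for $i>k$, this forces $u\in E_k$.

The map $K$ is injective on $Y$, and $N\subseteq E_k$ contains a further eigenvector for $\lambda$. The eigenspace of $\lambda$ therefore meets $E_k$ in dimension at least $k-\nu+1$. It meets $E_{j-1}$ only in zero, so this dimension is at most $k-j+1$. Hence $j\le\nu$. ∎

**Remark 2.4 (Singular matrices).** Steps 1 and 2 apply to every $A\succeq0$ and every eigenvalue $\lambda>0$. The converse, with $\lambda>0$, also holds if $A$ has rank $\rho<n$, its leading $\rho\times\rho$ block is nonsingular, and its positive eigenvalues are simple. The proof changes as follows.

- In Step 3, define $k$ and $\lambda$ from $N_+:=AN$ instead of $N$. The direction $e_ky^\top$ shows that $K$ is injective on $E_k$, so $k\le\operatorname{rank}K<\rho$. The range of $A$ therefore contains a vector $x$ with $x_1=\dots=x_{k-1}=0$ and $x_k=1$. Since $P_Nx=P_{N_+}e_k\ne0$, the direction $xy^\top$ gives (2.6).
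- In Step 4, $Mz=0$ makes $z$ the sum of a null vector of $A$ and a multiple of the eigenvector for $\lambda$, which lies in $N_+\subseteq E_k$. The null vector is then in $E_k$, so it vanishes.
- In Step 5, any $K\in\mathcal U$ will do. The simple eigenvalue $\lambda$ cannot also occur on $V$, so $Y=\{0\}$ and $j\le k\le\nu$.

### 2.3. Dependence on $T$

We now turn to the flow (1.2). It exists for all $t\ge0$, since the sublevel sets of $f_A$ are compact. Along a trajectory, we write $f(t)=f_A(L(t))$ and $G=G_A(L(t))$, so that $f'=-4\|G\|^2$. We measure the convergence time by

$$\tau:=\inf\{T\ge0:\ f(T)\le\tfrac12\}.$$

**Lemma 2.5 (Displacement).** *Let $t_0<t_1$.*

*(a) If $f>c$ and $\|G\|\ge\mu\sqrt{f-c}$ on $[t_0,t_1)$ for some $c\in\mathbb R$ and $\mu>0$, then $\|L(t_1)-L(t_0)\|\le\sqrt{f(t_0)-c}\,/(2\mu)$.*

*(b) In all cases, $\|L(t_1)-L(t_0)\|^2\le\frac14(t_1-t_0)\big(f(t_0)-f(t_1)\big)$.*

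*Proof.* For (a), integrate $\frac{d}{dt}\sqrt{f-c}\le-2\mu\|G\|$. Part (b) is the Cauchy–Schwarz inequality. ∎

The identity matrix violates (iii) in Theorem 2.3, so it has no spurious minimum. The flow can nevertheless be very slow.

**Theorem 2.6 (The identity matrix).** *Let $A=I_n$ with $n\ge2$, and suppose that $f(0)\le\frac32$. Put*

$$a:=\Big(\frac1n\sum_i(L_0)_{ii}^2\Big)^{1/2},\qquad \eta:=e^{2\sqrt n}\Big(a+\frac7{\sqrt n}\Big)^{2n}.$$

*(a) We have $f(T)\ge1-2\eta$ for $0\le T\le2/\eta$.*

*(b) If $f(0)<1$, then $f(T)\le\exp\big(\frac{2}{1-f(0)}-\frac T4\big)$ for all $T\ge0$.*

*Proof.* We show that the flow travels only a bounded distance before the loss reaches one. Over such a distance, the triangular structure controls the determinant. Let $x_1\ge\dots\ge x_n\geq 0$ be the eigenvalues of $X$, so that $f=\sum_i(1-x_i)^2$.

*Step 1: A gradient inequality.* The matrix $RL-G$ is strictly upper triangular, and hence so is $(RL-G)L^\top$. Thus $\operatorname{tril}(X^2-X)=\operatorname{tril}(GL^\top)$. Since $X^2-X$ is symmetric,

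$$\|X^2-X\|\le\sqrt2\,\|L\|_2\|G\|. \tag{2.7}$$

Suppose that $1<f\le\frac32$. Then $\|L\|_2\le\frac32$, $x_n\le2$ and $x_{n-1}\ge1-\frac{\sqrt3}2>\frac2{15}$. In particular, $\sum_{i<n}(1-x_i)^2\ge f-1$. So $\|X^2-X\|\ge\frac2{15}\sqrt{f-1}$, and (2.7) gives $\|G\|\ge\frac1{16}\sqrt{f-1}$.

Let $t_1\ge0$ be the first time with $f\le1$. If there is none, (a) is trivial. Otherwise Lemma 2.5(a) gives $\|L(t_1)-L_0\|\le8/\sqrt2<6$.

*Step 2: The plateau.* Let $t_2\le\infty$ be the first time after $t_1$ at which $\|L(t)-L(t_1)\|=1$. Between $t_1$ and $t_2$ we have $\|L-L_0\|\le7$. The inequality between arithmetic and geometric means gives

$$\det X=\prod_iL_{ii}^2\le\big(a+7/\sqrt n\big)^{2n}.$$

Since $f\le1$, we have $x_i\ge1-1/\sqrt2>\frac14$ for $i<n$. Using $\log x\ge-2|1-x|$ for $x\ge\frac14$, and $\sum_i|1-x_i|\le\sqrt n$, we obtain $\prod_{i<n}x_i\ge e^{-2\sqrt n}$. Therefore $x_n\le\eta$, and $f\ge(1-x_n)^2\ge1-2\eta$ up to time $t_2$.

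If $t_2$ is finite, Lemma 2.5(b) gives $1\le(t_2-t_1)\eta/2$. Hence $t_2\ge2/\eta$, which proves (a).

*Step 3: Convergence below the plateau.* If $f<1$, then $\|L\|_2\le\sqrt2$ and $x_n\ge1-\sqrt f\ge\frac12(1-f)$. By (2.7), $\|G\|\ge\frac14(1-f)\sqrt f$, and so $f'\le-\frac14f(1-f)^2$. While $f>0$, the function

$$\Phi(f):=\log\frac f{1-f}+\frac1{1-f}$$

thus decreases at rate at least $\frac14$. Part (b) follows from $\log f\le\Phi(f)\le2/(1-f)$. ∎

Let $S$ be the shift matrix, with ones on the first subdiagonal and zeros elsewhere.

**Corollary 2.7 (Exponential evolution times).** *Let $A=I_n$.*

*(a) If $n\ge144$ and $\|L_0-S\|\le\frac1{10}$, then $\tau\ge(n/60)^n$.*

*(b) Fix $a\in(0,1)$ and let $L_0=(I-aS)^{-1}(aI-S)$. Then $f(T)\to0$, and for all sufficiently large $n$,*

$$e^{-(2+14/a)\sqrt n}\,a^{-2n}\le\tau\le11\,a^{-2n}.$$

*Proof.* In case (a), $\|L_0L_0^\top-I\|\le1.21$, so $f(0)<\frac32$. The diagonal has root mean square at most $1/(10\sqrt n)$. Thus $\eta\le e^{2\sqrt n}(7.1^2/n)^n\le(60/n)^n<\frac14$, and Theorem 2.6(a) applies.

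In case (b), every diagonal entry of $L_0$ equals $a$. We have

$$(I-aS)(I-aS)^\top-(aI-S)(aI-S)^\top=(1-a^2)e_1e_1^\top .$$

Hence $I-L_0L_0^\top=(1-a^2)zz^\top$ with $z=(1,a,\dots,a^{n-1})^\top$. It follows that $f(0)=(1-a^{2n})^2\le1-a^{2n}$. Theorem 2.6(b) gives $\tau\le8a^{-2n}+4\log2$. Theorem 2.6(a) gives the lower bound, because $\eta\le a^{2n}e^{(2+14/a)\sqrt n}$. ∎

Part (b) shows that the exponential rate in Theorem 2.6(a) is sharp. The delay comes from the triangular constraint. Without $\operatorname{tril}$ in (1.2), one has $X'=2X(I-X)$, and the same starting point gives $\tau=n\log(1/a)+O(1)$.

We next consider random data. By Theorem 2.3, a matrix with a spurious minimum has an eigenvector whose last entry is zero, so such matrices form a null set. They still affect the convergence time of the matrices around them.

**Theorem 2.8 (Random matrices).** *Let $n\ge2$, and let $(A,L_0)$ be random with a continuous, strictly positive joint density on $\{A\succ0\}\times\mathcal L_n$. For every $\kappa>1$ there is $c>0$, depending on $n$, $\kappa$ and the density, such that*

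$$\mathbb P\big(\tau>T\text{ and }\operatorname{cond}_2(A)<\kappa\big)\ge c\,T^{-1/2},\qquad T\ge1.$$

*In particular, $\mathbb E\,\tau=\infty$.*

*Proof.* We find a hypersurface of matrices with spurious minima, and show that at distance $\varepsilon$ from it the flow stalls for a time of order at least $\varepsilon^{-2}$. Fix $0<\theta<\kappa-1$. The positive constants $c_i$, $C_i$ and $\mu$ below depend only on $n$ and $\theta$.

*Step 1: A hypersurface.* Put

$$A_0:=(1+\theta)I-\theta e_{n-1}e_{n-1}^\top,\qquad L_*:=\sqrt{1+\theta}\,[e_1,\dots,e_{n-2},e_n,0].$$

For $B$ near $A_0$, the least eigenvalue $\lambda\approx1$ and its unit eigenvector $v\approx e_{n-1}$ depend smoothly on $B$. The derivative of $v_n$ at $A_0$ in the direction $e_ne_{n-1}^\top+e_{n-1}e_n^\top$ is $-1/\theta$. Hence $\Sigma:=\{B:v_n=0\}$ is a smooth hypersurface near $A_0$.

Let $\Sigma_\delta$ be the part of $\Sigma$ within distance $\delta$ of $A_0$, and let $\mathcal B$ be the closed ball of radius $\delta$ about $L_*$. For $B\in\Sigma_\delta$ and $L\in\mathcal B$, put

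$$X_B:=B-\lambda vv^\top,\qquad\Delta:=LL^\top-X_B,\qquad y:=L^\top v.$$

Note that $\|\Delta\|\to0$ uniformly as $\delta\to0$. For small $\delta$, condition (2.4) holds with $j=n-1$ and $\gamma=\theta/2$. Step 2 in the proof of Theorem 2.3 then gives

$$c_1\|\Delta\|^2\le f_B(L)-\lambda^2\le\|\Delta\|^2,\qquad|y|\le C_1\|\Delta\|. \tag{2.8}$$

*Step 2: A gradient inequality.* We first find $\bar L\in\mathcal F(X_B)$ with $\|L-\bar L\|\le C_2\|\Delta\|$. The matrix $K:=L-e_{n-1}y^\top/v_{n-1}$ is lower triangular, satisfies $K^\top v=0$, and is within $O(\|\Delta\|)$ of $L$.

Let $K'$ be $K$ with row $n-1$ deleted, and let $X'$ be $X_B$ with row and column $n-1$ deleted. Both $X'$ and $K'K'^\top$ are close to $(1+\theta)I_{n-1}$, and they differ by $O(\|\Delta\|)$. Therefore

$$W:=\operatorname{chol}(X')\operatorname{chol}(K'K'^\top)^{-1}=I+O(\|\Delta\|).$$

Define $\bar L$ by inserting into $WK'$ the unique row $n-1$ for which $\bar L^\top v=0$. Since $W$ is lower triangular and $v_n=0$, the matrix $\bar L$ is lower triangular. The matrices $\bar L\bar L^\top$ and $X_B$ agree outside row and column $n-1$, and both annihilate $v$, so they are equal. Finally, $\bar L-K=O(\|\Delta\|)$.

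Now put $Z:=L-\bar L$. Then $LZ^\top+ZL^\top=\Delta+ZZ^\top$ and $Z^\top v=y$. Consequently,

$$2\langle G_B(L),Z\rangle=\langle\Delta-\lambda vv^\top,\Delta+ZZ^\top\rangle=f_B(L)-\lambda^2+\langle\Delta,ZZ^\top\rangle\ge c_1\|\Delta\|^2-C_2^2\|\Delta\|^3 .$$

After decreasing $\delta$, we obtain $\|G_B(L)\|\ge c_2\|\Delta\|$. We now keep $\delta$ fixed.

*Step 3: Perturbation.* Let $\|A-B\|\le\varepsilon$, and define

$$h(L):=f_A(L)-\|A-X_B\|^2=f_B(L)-\lambda^2+2\langle\Delta,B-A\rangle .$$

By (2.8) and Step 2, every $L\in\mathcal B$ satisfies

$$-\varepsilon^2/c_1\le h\le(\|\Delta\|+\varepsilon)^2,\qquad\|G_A(L)\|\ge c_2\|\Delta\|-C_3\varepsilon .$$

Hence $\|G_A\|\ge\mu\sqrt h$ wherever $h>C_4\varepsilon^2$, for suitable $\mu$ and $C_4$.

Choose $\delta'\le\delta/3$ so small that the following hold whenever $B\in\Sigma_{\delta'}$, $\varepsilon\le\delta'$ and $\|L_0-L_*\|\le\delta'$:

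- $A\succ0$ and $\operatorname{cond}_2(A)<\kappa$;
- $h(L_0)\le(2\mu\delta/3)^2$;
- $f_A\ge\|A-X_B\|^2-\varepsilon^2/c_1>\frac12$ on $\mathcal B$.

By Lemma 2.5(a), the flow moves at most $\delta/3$ while $h>C_4\varepsilon^2$. After that, the loss can drop by at most $(C_4+1/c_1)\varepsilon^2$ inside $\mathcal B$. To leave $\mathcal B$, the flow must move a further distance $\delta/3$. By Lemma 2.5(b), this takes time at least $c_3\varepsilon^{-2}$. Thus $\tau\ge c_3\varepsilon^{-2}$.

*Step 4: Probability.* The matrices within distance $\varepsilon\le\delta'$ of $\Sigma_{\delta'}$ have volume at least $c_4\varepsilon$. The density is bounded below on the compact set of pairs $(A,L_0)$ considered in Step 3. Taking $\varepsilon=\min\{\delta',(c_3/(2T))^{1/2}\}$ proves the result. ∎

## 3. Applications

### 3.1. Pivoting

Theorem 2.3 describes how the ordering of the variables affects (1.1).

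**Corollary 3.1 (Orderings).** *Let $A\succ0$.*

*(a) If no eigenvector of $A$ has last entry zero, then $f_A$ has no spurious minimum.*

*(b) If the least eigenvalue is simple and its eigenvector has last entry zero, then $f_A$ has a spurious minimum.*

*(c) There is a permutation matrix $\Pi$ such that $f_{\Pi^\top A\Pi}$ has no spurious minimum.*

*Proof.* Condition (iii) forces $j<n$, which proves (a).

For (b), let $\lambda$ be the least eigenvalue and let $j$ index the last nonzero entry of its eigenvector $v$. The matrix $A^2-\lambda A$ is semi-definite, with kernel spanned by $v\notin E_{j-1}$. So (i)–(iii) hold.

For (c), let the columns of $U$ be orthonormal eigenvectors, in non-increasing order of eigenvalue. Gaussian elimination with partial pivoting gives a permutation $\Pi$ for which all leading principal minors of $\Pi^\top U$ are nonzero. If (i) and (iii) held for $\Pi^\top A\Pi$, a nonzero vector in $E_j$ would be orthogonal to the first $j$ columns of $\Pi^\top U$. This is impossible. ∎

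The condition on minors in this proof is the classical one under which the unshifted QR algorithm sorts distinct eigenvalues [14]. The usual complete pivoting rule does not ensure it. The matrix

$$\begin{bmatrix}6&4&0\\4&6&0\\0&0&3\end{bmatrix}$$

is already in completely pivoted order, with pivots $6$, $10/3$ and $3$. Its least eigenvalue $2$ is simple and has eigenvector $(1,-1,0)^\top$. By Corollary 3.1(b), it has a spurious minimum.

### 3.2. Kernel matrices

The eigenvectors of a strictly totally positive matrix have nonzero first and last entries [15]. This class contains the Hilbert matrices and the Gaussian kernel matrices $[e^{-(t_i-t_j)^2}]$ with $t_1<\dots<t_n$. By Corollary 3.1(a), none of these has a spurious minimum, however ill-conditioned it is. On the other hand, $\operatorname{diag}(1,b)$ has one for every $b>1$. The condition number therefore does not decide the question.

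### 3.3. Elliptic difference operators

Let $A$ be the five-point Laplacian on an $m\times m$ grid with Dirichlet boundary conditions, so that $n=m^2$.

**Corollary 3.2 (Grid Laplacians).** *In the lexicographic ordering, $f_A$ has no spurious minimum. If $m\ge3$ is odd, then $f_A$ has a spurious minimum in every ordering that puts the $m$ nodes of a middle grid line last.*

The second class contains the nested dissection orderings [16] that begin by bisecting the grid along that line.

*Proof.* Let $J=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{m\times m}$. Its eigenvalues are $\omega_p=2-2\cos\frac{p\pi}{m+1}$, with eigenvectors $s_p(i)=\sin\frac{p\pi i}{m+1}$. The matrix $A$ has eigenvalues $\omega_p+\omega_q$, with eigenvectors $s_p(i)s_q(l)$.

*Step 1: Lexicographic ordering.* Suppose that (i) and (iii) hold for an eigenvalue $\lambda$ of multiplicity $d$. Then $j\le n-d$, so some nonzero eigenvector

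$$v(i,l)=\sum c_{pq}s_p(i)s_q(l)$$

vanishes on the last $d$ nodes. The sum runs over $d$ pairs with distinct values of $p$, so $d\le m$. The restriction $w=v(\cdot,m)$ to the last grid line thus has its last $d$ entries equal to zero. Since $J$ is tridiagonal,

$$0=e_m^\top J^tw=\sum c_{pq}s_p(m)s_q(m)\,\omega_p^t,\qquad0\le t<d .$$

This Vandermonde system is nonsingular and $s_p(m)s_q(m)\ne0$. Hence all $c_{pq}$ vanish, which is a contradiction.

*Step 2: Middle line last.* By symmetry, let the line be $i=(m+1)/2$. Take $\lambda=\omega_1+\omega_2$ and $j=n-m$. The eigenvector $v=s_2(i)s_1(l)$ vanishes exactly on this line, so (i) holds and $v_j\ne0$. There are $n-3\ge j$ larger eigenvalues, so (iii) holds.

The leading block of order $j$ is, up to a permutation, the direct sum of the Laplacians of the two half-grids. Each has least eigenvalue $\lambda$. For $z\in E_j$, therefore,

$$z^\top(A^2-\lambda A)z=|(A-\lambda I)z|^2+\lambda\,z^\top(A-\lambda I)z\ge|(A-\lambda I)z|^2 .$$

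The eigenspace of $\lambda$ is spanned by $v$ and $s_1(i)s_2(l)$, and only the multiples of $v$ vanish on the line. None of these lies in $E_{j-1}$ except zero, so (ii) holds. ∎

## 4. Discussion

This paper asked whether the variational formulation of the Cholesky factorization can be solved for all columns at once. For positive definite matrices, Theorem 2.3 identifies exactly when a local minimum stands in the way, and a reordering can always remove that obstacle. Theorems 2.6 and 2.8 show that the gradient flow can also be very slow on well-conditioned matrices without spurious minima. The column-by-column evolution in [1] thus avoids real obstructions. Several questions remain.

Firstly, for singular matrices outside the class in Remark 2.4, we have proved only that conditions (i)–(iii) with $\lambda>0$ are sufficient. A complete criterion would have to account for the position of the null space of $A$.

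Secondly, our time bounds concern the Euclidean gradient flow in exact arithmetic. We have not proved an upper bound to match the tail in Theorem 2.8. Nor have we shown that the absence of spurious minima implies convergence from almost every starting point.

Lastly, Theorem 2.6 requires an initial loss of at most $3/2$, which excludes typical Gaussian starting points when $n$ is large. Gaussian triangular matrices are exponentially ill-conditioned [11], and it would be interesting to know whether the flow for $A=I$ is exponentially slow from such points as well.
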